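# Rank Detection for Generic Symmetric Tensors up to (3 − ε)n via Exponential-Size Koszul–Young Flattenings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Wein [LW] showed that a Koszul–Young flattening detects the rank $r$ of a symmetric $n\times n\times n$ tensor with generic components when $r\le(2-\epsilon)n$. We extend the range to $r\le(3-\epsilon)n$, for fixed $\epsilon>0$ and large $n$. We determine the exact minimum rank of the flattening over all choices of the slices from which it is built. From this we obtain a matrix, linear in the tensor, whose rank determines $r$, and an algorithm that recovers the components. The matrix size and running time are $2^{O_\epsilon(n)}$, rather than polynomial.

## 1 Introduction

We are given the entries of a tensor
$$T=\sum_{\ell=1}^r a^{(\ell)}\otimes a^{(\ell)}\otimes a^{(\ell)} \tag{1}$$
and wish to find $r$. The components $a^{(\ell)}\in\mathbb R^n$ are *generic*, meaning that their entries avoid the zero set of some nonzero polynomial.

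Kothari, Moitra, and Wein [KMW24] solved the non-symmetric version of this problem for $r\le(2-\epsilon)n$, using the flattenings of [LO13]. Luo and Wein [LW] treated (1): their flattening has rank exactly $r\binom{2p}{p}$ when
$$r\le\Big(2-\frac1{p+1}\Big)n-(6p+2).$$
Both results rely on the rank of the flattening being additive over the components. For a linear flattening of a symmetric tensor, additivity is impossible past $2n$. This is the cactus barrier [BR13, Gał17, Buc26]. Whether non-additive flattenings can do better is left open in [KMW24, Section 1.2].

We show that they can, if exponential size is allowed. For fixed $p\ge7$ and large $n$, we construct a linear flattening of size $2^{O(p^2n)}$ whose rank determines $r$, for generic components, whenever
$$r\le\Big(3-\frac2{p+1}\Big)n-(2p+1).$$
In the same range we recover the components in time $2^{O_p(n)}$. We do not enlarge the range known for polynomial time. The best previous method we know for generic components of rank above $2n$ is to restrict to $O(\sqrt r)$ coordinates and eliminate the remaining $O(r^{3/2})$ unknowns, which takes time $2^{O(r^{3/2})}$. (Polynomial-time algorithms reach much higher rank under the stronger assumption of random components [MSS16].)

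The idea is to choose slices of $T$ in which about $n$ components vanish, and let the flattening count the other $2n$. This combination of substitution with Koszul flattenings comes from border rank lower bounds for explicit tensors [LM19]. The closest work is that of Lovitz [Lov26], who uses it to reach $3n-o(n)$. Doležálek and Michałek [DM26] pass the cactus barrier in another way, with nonlinear flattenings. Our main new ingredient is Theorem 3.1, which finds the exact minimum rank, and all minimizers, for generic tensors of the form (1).

## 2 Rank Detection

Fix $p\ge1$ and put
$$q=2p+1,\qquad N=\binom qp,\qquad \rho=\binom{q-1}{p}=\frac N2+\frac N{2q},\qquad \Lambda^k=\Lambda^k\mathbb C^q.$$
For $u\in\mathbb C^q$, let $A(u):\Lambda^p\to\Lambda^{p+1}$ be the map $\omega\mapsto u\wedge\omega$, and let $E(u)$ be its image. Write $T_h=(T_{hjk})_{j,k}$ for the slices of $T$. For a complex $q\times n$ matrix $X$ with columns $X_1,\dots,X_n$, define the $nN\times nN$ matrix
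$$M(T;X):=\sum_{h=1}^nA(X_h)\otimes T_h=\sum_{\ell=1}^rA(Xa^{(\ell)})\otimes a^{(\ell)}a^{(\ell)\top}. \tag{2}$$
The matrix of [LW] is the transpose of a submatrix of $M(T;[\,I_q\mid0\,])$.

For $0\le t\le n-q$, let $\mathcal X_t$ be the set of rank-$q$ matrices $X$ supported on the first $q+t$ columns. The rank of (2) depends only on the row space of $X$. Let
$$z(X):=|\{\ell:Xa^{(\ell)}=0\}|.$$

**Lemma 2.1.** *Let $u\neq0$. Then $E(u)$ has dimension $\rho$ and is the kernel of $u\wedge:\Lambda^{p+1}\to\Lambda^{p+2}$. Under the pairing $\Lambda^{p+1}\times\Lambda^p\to\Lambda^q=\mathbb C$, the map $A(u)$ is a symmetric or skew-symmetric bilinear form on $\Lambda^p$, and $E(u)$ is the annihilator of its radical. In particular, $\operatorname{rank}M(T;X)\le\rho\,(r-z(X))$.*

*Proof.* The form is $(\omega,\omega')\mapsto u\wedge\omega\wedge\omega'$. The claims about it are immediate in a basis of $\mathbb C^q$ that contains $u$. The last claim follows from (2). $\square$

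The next lemma is a version of radial isotropic position [For02, BCCT08].

**Lemma 2.2.** *Suppose subspaces $H_1,\dots,H_r\subseteq\mathbb C^q$ satisfy $\sum_\ell\dim(H_\ell\cap H)<\theta\dim H$ for every nonzero subspace $H$. Then for some Hermitian inner product, the orthogonal projections $P_\ell$ onto $H_\ell$ satisfy $\sum_\ell P_\ell\preceq\theta I$.*

*Proof.* Let the columns of $R_\ell$ be a basis of $H_\ell$. For positive definite $G$, set
$$\Phi(G)=\sum_\ell\log\det(R_\ell^*GR_\ell)-\theta\log\det G+\operatorname{tr}G.$$
Take a minimizing sequence, with eigenvalues $\lambda_1\le\dots\le\lambda_q$, whose orthonormal eigenbases converge. Let $F_i$ be the span of the first $i$ limiting eigenvectors, and let $I_\ell=\{i:H_\ell\cap F_i\ne H_\ell\cap F_{i-1}\}$. In the limiting basis, the minor of $R_\ell$ with rows $I_\ell$ is nonzero. By Cauchy–Binet, eventually $\det(R_\ell^*GR_\ell)\ge c\prod_{i\in I_\ell}\lambda_i$ for a constant $c>0$.

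Put $d_i=\theta i-\sum_\ell\dim(H_\ell\cap F_i)>0$. Summation by parts gives
$$\Phi(G)\ge\sum_{i<q}d_i\log\frac{\lambda_{i+1}}{\lambda_i}+(\lambda_q-d_q\log\lambda_q)-O(1)$$
along the sequence. So the eigenvalues stay in a compact subset of $(0,\infty)$, and a minimizer $G$ exists. Its first-order condition is
$$\sum_\ell G^{1/2}R_\ell(R_\ell^*GR_\ell)^{-1}R_\ell^*G^{1/2}=\theta I-G.$$
The summands are the orthogonal projections onto $G^{1/2}H_\ell$, so the inner product defined by $G$ works. $\square$

We now combine all the matrices (2) into one flattening. Let $\mathcal P_{k,D}$ be the space of polynomial maps $f:\mathbb C^{q\times n}\to\Lambda^k$ such that
$$f(GX)=\det(G)^D\,G\cdot f(X)\qquad\text{for all }G\in GL_q.$$
Take $D=2nN$, and define the Young flattening
$$Y(T):\mathcal P_{p,D}\otimes\mathbb C^n\to\mathcal P_{p+1,D}\otimes\mathbb C^n,\qquad (Y(T)f)(X)=M(T;X)f(X).$$
Fix generic real elements $\varphi_1,\dots,\varphi_{nN}$ of $\mathcal P_{p+1,0}\otimes\mathbb C^n\cong\Lambda^{p+1}\mathbb C^n\otimes\mathbb C^n$. They do not depend on $T$ and may be drawn at random. Let $Y_j(T)$ be $Y(T)$ followed by the quotient map modulo $\sum_{i\le j}\mathcal P_{0,D}\,\varphi_i$. With $T^\flat$ the $n\times n^2$ unfolding of $T$, our flattening is the block-diagonal matrix
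$$\mathbf M(T;p):=T^\flat\oplus Y_0(T)\oplus Y_1(T)\oplus\dots\oplus Y_{nN}(T). \tag{3}$$

This matrix is linear in $T$. Elements of $\mathcal P_{k,D}$ have degree $qD+k$ in $qn$ variables, and $\binom{qD+q+qn}{qn}=2^{O(p^2n)}$. So (3) has size $2^{O(p^2n)}$ and can be constructed by linear algebra in that much time. As in [KMW24], we treat arithmetic and eigenvalue computations, and hence roots of univariate polynomials, as exact.

## 3 Main results

**Theorem 3.1** (Minimum Rank)**.** *Fix $p\ge1$, let $n$ be sufficiently large in terms of $p$, and let $0\le t\le n-q$. Suppose $T$ is given by (1) with generic components, and*
$$t\le r\le t+\Big(2-\frac2{p+1}\Big)n.$$
*Then*
$$\min_{X\in\mathcal X_t}\operatorname{rank}M(T;X)=(r-t)\binom{q-1}{p},$$
*and the minimizers are exactly the $X$ with $z(X)=t$. Moreover, with $\gamma:=N/(q+1)^2$, every $X\in\mathcal X_t$ satisfies*
$$\operatorname{rank}M(T;X)\ge\rho\,(r-t)+\gamma\,(t-z(X)). \tag{4}$$

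To interpret this, think of $p$ as a large constant. At $t=0$ there is only one row space, and the range is $(2-\epsilon)n$, as in [LW] (whose dependence of $\epsilon$ on $p$ is better by a factor of 2). Each further column allowed in $X$ extends the range by one, until it reaches $(3-\epsilon)n$ at $t=n-q$. The difficulty is that $X$ may depend on the components, so the vectors $Xa^{(\ell)}$ need not be generic.

*Proof.* Generically $z(X)\le t$ on $\mathcal X_t$, and any $t$ components are annihilated by some $X\in\mathcal X_t$. By Lemma 2.1 it therefore suffices to prove (4). The set of components for which (4) fails for some $X$ is constructible over $\mathbb Q$. So we may assume that the $rn$ entries of the components are algebraically independent over $\mathbb Q$.

Fix $X\in\mathcal X_t$. After row operations and a permutation of coordinates, $X=[\,I_q\mid Z\,]$, where $Z$ has at most $t$ nonzero columns. Put
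$$m=n-q,\qquad s=r-t,\qquad e=t-z(X),\qquad u_\ell=Xa^{(\ell)},$$
and let $b_\ell$ consist of the last $m$ coordinates of $a^{(\ell)}$. Exactly $s+e$ of the $u_\ell$ are nonzero, and $s\le 2pn/(p+1)$. We will bound the rank of the submatrix
$$M'=\sum_\ell A(u_\ell)\otimes b_\ell b_\ell^\top.$$
Constants in $O(\cdot)$ depend only on $p$.

Since $a^{(\ell)}=(u_\ell-Zb_\ell,\ b_\ell)$, any field containing the entries of $Z$ and of all $u_\ell,b_\ell$ has transcendence degree at least $rn$. We will build such fields in stages. Adjoining a vector that lies in a $d$-dimensional subspace defined over the current field raises the transcendence degree by at most $d$. We say that it *costs* at most $d$.

**Step 1: restrictions of the wedge map have large total rank.** Let $1\le v\le\lceil n^{1/3}\rceil$ and $k\in\{p,p+1\}$, and write $V^v$ for the direct sum of $v$ copies of $V$. Take any subspaces $W\subseteq(\Lambda^k)^v$ and $W'\subseteq(\Lambda^{k+1})^v$. Let
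$$B(u):W\to(\Lambda^{k+1})^v/W'$$
be induced by $u\wedge$. We claim that
$$\sum_\ell\operatorname{rank}B(u_\ell)\ge s\,\frac{(q-k)\dim W-(k+1)\dim W'}{q+1}-O(v^2)\dim W. \tag{5}$$

We use tangent spaces to rank loci, an idea found in [Fla62, CM21]. Let
$$\Theta_\ell=\{y\in\mathbb C^q:B(y)\ker B(u_\ell)\subseteq\operatorname{im}B(u_\ell)\},$$
and let $H_\ell\subseteq(\mathbb C^q)^*$ be the annihilator of $\Theta_\ell$. In any bases, the linear map $u\mapsto B(u)$ has $\tau=O(v^2)$ coefficients. Let $\partial$ be a derivation of the field $\mathbb C$ that kills these coefficients. If $B(u_\ell)x=0$, then $B(\partial u_\ell)x=-B(u_\ell)\partial x$. Hence $\partial u_\ell\in\Theta_\ell$.

Let $H\subseteq(\mathbb C^q)^*$ be a subspace. On the complex vector space of all derivations of $\mathbb C$, consider the functionals
$$\partial\longmapsto \nu X\,\partial a^{(\ell)}=\nu\,\partial u_\ell-\nu(\partial Z)b_\ell,$$
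where $\ell\in[r]$ and $\nu$ runs over a basis of $H_\ell\cap H$. They are linearly independent, because $X$ has rank $q$ and a derivation can take arbitrary values on algebraically independent numbers. They all vanish if $\partial$ kills the coefficients of $B$ and $\nu\,\partial Z=0$ for all $\nu\in H$. This is at most $\tau+t\dim H$ linear conditions, so
$$\sum_\ell\dim(H_\ell\cap H)\le\tau+t\dim H.$$
Apply Lemma 2.2 with $\theta=t+\tau+1$. In the dual inner product on $\mathbb C^q$, the orthogonal projections onto the $\Theta_\ell$ sum to at least $(s-\tau-1)I$.

Give the exterior powers the induced inner products, and identify the target of $B$ with the orthogonal complement of $W'$. For any orthonormal basis $y_1,\dots,y_q$ of $\mathbb C^q$, the maps $L_i=y_i\wedge:(\Lambda^k)^v\to(\Lambda^{k+1})^v$ satisfy
$$\sum_iL_i^*L_i=(q-k)I,\qquad\sum_iL_iL_i^*=(k+1)I.$$
Thus the positive semidefinite form $y\mapsto\|B(y)\|_F^2$ has trace at least $(q-k)\dim W-(k+1)\dim W'$.

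Let $\Pi$ project onto the orthogonal complement of $\ker B(u_\ell)$ in $W$, and let $\Pi'$ project onto $\operatorname{im}B(u_\ell)$. For $y\in\Theta_\ell$ we have $(I-\Pi')B(y)(I-\Pi)=0$, so
$$\|B(y)\|_F^2\le\|B(y)\Pi\|_F^2+\|\Pi'B(y)\|_F^2.$$
By the two identities above, the trace of the form on $\Theta_\ell$ is at most $(q+1)\operatorname{rank}B(u_\ell)$. Summing over $\ell$ gives
$$(q+1)\sum_\ell\operatorname{rank}B(u_\ell)\ge\max(s-\tau-1,0)\,\big((q-k)\dim W-(k+1)\dim W'\big),$$
which implies (5).

We record one consequence. Put $\delta=1/(2(p+1)^2)$, and let $U\subseteq(\Lambda^{p+1})^v$ be any subspace. Apply (5) with $k=p+1$, $W=U$ and $W'=0$. For $u_\ell\ne0$ we have $\ker B(u_\ell)=E(u_\ell)^v\cap U$ by Lemma 2.1, while $E(0)=0$. Therefore
$$\sum_\ell\dim\big(E(u_\ell)^v\cap U\big)\le\Big(s+e-\frac{sp}{2p+2}+O(v^2)\Big)\dim U\le(m-\delta n+e)\dim U. \tag{6}$$
The last inequality holds for large $n$ because $s(p+2)/(2p+2)\le n-2\delta n$.

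**Step 2: the case $e<\delta n/(2q+2)$.** Suppose $\sum_\ell\psi_\ell\otimes b_\ell=0$, where the $\psi_\ell\in E(u_\ell)$ are not all zero. Let $U$ be their span, of dimension $w\ge1$. Adjoin the following in order:

- $Z$, the $u_\ell$, and a basis of $U$, at cost at most $qt+q(r-z(X))+N^2=qr+qe+N^2$;
- the $\psi_\ell\in E(u_\ell)\cap U$, at cost at most $(m-\delta n+e)w$ by (6) with $v=1$;
- the $b_\ell$, at cost at most $m(r-w)$, since for each coordinate $j$ the equation $\sum_\ell b_{\ell j}\psi_\ell=0$ has rank $w$.

This gives $rn\le rn+qe+N^2-(\delta n-e)w$. Hence $\delta n\le(q+1)e+N^2$, which is false for large $n$.

So the map $Q:\bigoplus_\ell E(u_\ell)\to\Lambda^{p+1}\otimes\mathbb C^m$ given by $(\psi_\ell)\mapsto\sum_\ell\psi_\ell\otimes b_\ell$ is injective. By Lemma 2.1, $M'=QJQ^\top$ as a bilinear form, with $J$ block-diagonal and invertible. Thus $\operatorname{rank}M'=\rho(s+e)$, and (4) follows because $\rho\ge\gamma$.

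**Step 3: an approximate lower bound for every $e$.** Set $v=\lceil n^{1/3}\rceil$. We will find $W\subseteq(\Lambda^p)^v$ of codimension $w$ and $W'\subseteq(\Lambda^{p+1})^v$ of dimension $w'$ such that the map $B$ of Step 1 satisfies
$$v\operatorname{rank}M'\ge m(w+w')+\sum_\ell\operatorname{rank}B(u_\ell)-O(n). \tag{7}$$

View $K=\ker M'$ as the space of linear maps $g:\mathbb C^m\to\Lambda^p$ with
$$\sum_\ell\big(u_\ell\wedge g(b_\ell)\big)\otimes b_\ell=0.$$
For a subspace $\Omega\subseteq\Lambda^p$, let $K_\Omega=\{g\in K:\operatorname{im}g\subseteq\Omega\}$. Choose $\Omega$ to maximize $\dim K_\Omega-(vN+1)\dim\Omega$, and put $d=\dim\Omega$. Comparison with $\Lambda^p$ gives $\dim K_\Omega\ge\dim K-O(v)$. Comparison with the hyperplanes of $\Omega$ shows that for each nonzero $\lambda\in\Omega^*$, the map $g\mapsto\lambda\circ g$ has rank greater than $vN$ on $K_\Omega$.

For each nonzero $(\lambda_1,\dots,\lambda_v)\in(\Omega^*)^v$, the equation $\sum_i\lambda_i\circ g_i=0$ therefore has codimension greater than $vN\ge vd$ in $K_\Omega^v$. It follows that a generic tuple $\mathbf g=(g_1,\dots,g_v)\in K_\Omega^v$ is surjective as a map $\mathbb C^m\to\Omega^v$. Choose such a tuple whose coordinates in a basis of $K_\Omega$ are algebraically independent over the field generated by that basis and the components. Then the components and $\mathbf g$ together have transcendence degree at least $rn+v\dim K_\Omega$.

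Let $W=\Omega^v$, and let $W'$ be the span of the vectors $\psi_\ell=u_\ell\wedge\mathbf g(b_\ell)$. Then $\mathbf g(b_\ell)\in\ker B(u_\ell)$ and $\sum_\ell\psi_\ell\otimes b_\ell=0$. Choose $m-vd$ coordinates that, together with $\mathbf g(b)$, determine a vector $b\in\mathbb C^m$. Adjoin the following in order:

- $Z$, the $u_\ell$, and bases of $\Omega$ and $W'$, at cost at most $qt+qr+O(v^2)$;
- $\mathbf g$, at cost at most $vdm$;
- the vectors $\mathbf g(b_\ell)$, at cost at most $\sum_\ell(vd-\operatorname{rank}B(u_\ell))$;
- the chosen coordinates of the $b_\ell$, at cost at most $(m-vd)(r-w')$, since each such coordinate $j$ satisfies $\sum_\ell b_{\ell j}\psi_\ell=0$.

The resulting field contains the components and $\mathbf g$. Since $vdw'=O(v^2)$, we obtain
$$v\dim K_\Omega\le m(vd-w')-\sum_\ell\operatorname{rank}B(u_\ell)+O(n).$$
Substituting $w=v(N-d)$ and $\operatorname{rank}M'=mN-\dim K$ gives (7).

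**Step 4: the case $e\ge\delta n/(2q+2)$.** Take $W,W'$ from Step 3 and put $\alpha=(w+w')/(vN)$.

Suppose first that $\alpha\ge1/2$. By (7) and (5) with $k=p$, and since $m\ge s/2$,
$$\operatorname{rank}M'\ge N\Big(m\alpha+\frac{s(1-\alpha)}2\Big)-O(n^{2/3})\ge N\Big(\frac m2+\frac s4\Big)-O(n^{2/3}).$$
The bound on $s$ reads $s\le2n(q-1)/(q+1)$, so
$$N\Big(\frac n2+\frac s4\Big)-\rho s=N\Big(\frac n2-\frac{(q+2)s}{4q}\Big)\ge\frac{Nn}{q(q+1)}.$$
Since $N/(q(q+1))>\gamma$ and $e\le n$, inequality (4) follows for large $n$.

Now suppose that $\alpha<1/2$. Let $W^\circ\subseteq(\Lambda^{p+1})^v$ be the annihilator of $W$, which has dimension $w$. For $u_\ell\neq0$, the map $B(u_\ell)$ is the restriction of the bilinear form $A(u_\ell)^{\oplus v}$ to the product of $W$ and the annihilator of $W'$. Modulo its radical, this form is nondegenerate of dimension $v\rho$. By Lemma 2.1, the images of the two subspaces in this quotient have codimensions $\dim(E(u_\ell)^v\cap W^\circ)$ and $\dim(E(u_\ell)^v\cap W')$. Hence
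$$\operatorname{rank}B(u_\ell)\ge v\rho-\dim\big(E(u_\ell)^v\cap W^\circ\big)-\dim\big(E(u_\ell)^v\cap W'\big).$$
Summing over the nonzero $u_\ell$ and applying (6) twice gives
$$\sum_\ell\operatorname{rank}B(u_\ell)\ge v\rho(s+e)-(m+e)(w+w').$$
Then (7) yields
$$\operatorname{rank}M'\ge\rho(s+e)-\alpha Ne-O(n^{2/3})\ge\rho s+\frac N{2q}\,e-O(n^{2/3}).$$
Since $N/(2q)>\gamma$ and $e\ge\delta n/(2q+2)$, inequality (4) again follows for large $n$. $\square$

**Theorem 3.2** (Symmetric Tensor Rank Detection)**.** *Fix $p\ge7$ and let $n$ be sufficiently large in terms of $p$. There is a strictly increasing function $F$ on the integers*
$$0\le r\le\Big(3-\frac2{p+1}\Big)n-(2p+1) \tag{8}$$
*such that, for generic $\varphi_i$, the matrix $\mathbf M(T;p)$ in (3) has rank exactly $F(r)$ whenever $T$ is given by (1) with generic components. In this range, $r$ can be computed from $T$ in time $2^{O(p^2n)}$.*

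We also have $\operatorname{rank}\mathbf M(T;p)\le F(r)$ for every $T$ of symmetric border rank at most $r$, by semicontinuity. This does not contradict the cactus barrier, because $F$ is not linear.

*Proof.* Put $t=n-q$. First let $r\ge t$ satisfy (8), and set $\kappa=nN-\rho(r-t)$, which is positive. We claim that for generic components and generic $\varphi_i$,
$$Y_j(T)\text{ is surjective}\iff j\ge\kappa. \tag{9}$$

Let $\mathrm{Gr}$ be the Grassmannian of row spaces of $X$. For each $t$-subset $S\subseteq[r]$, let $X_S\in\mathrm{Gr}$ be the unique point annihilating the components indexed by $S$. Let $c(X)$ be the corank of $M(T;X)$. Theorem 3.1 gives $c(X_S)=\kappa$.

For $p\ge7$ we have $N>q(q+1)^2$, that is, $\gamma>q$. So (4) gives $c(X)\le\kappa-1-qe$ whenever $e=t-z(X)\ge1$. The points with a given $e$ lie in finitely many Grassmannians of $q$-planes in $\mathbb C^{q+e}$, so they form a set of dimension at most $qe$.

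At a fixed $X$, the values $\varphi_i(X)$ are arbitrary. If $1\le c(X)\le j$, the tuples $(\varphi_1,\dots,\varphi_j)$ whose values fail to span $\operatorname{coker}M(T;X)$ therefore have codimension $j-c(X)+1$. For $j=\kappa-1$ and $e\ge1$, this exceeds $qe$. Hence generic $\varphi_i$ have two properties:

(a) At every $X_S$, the values of $\varphi_1,\dots,\varphi_\kappa$ form a basis of the cokernel.

(b) At every other $X$, the values of $\varphi_1,\dots,\varphi_{\kappa-1}$ span the cokernel.

We pass from these pointwise statements to (9) as in the theory of resultants [GKZ94]. Let $\mathcal V$ be the dual of the tautological bundle on $\mathrm{Gr}$, with $\mathcal O(1)=\Lambda^q\mathcal V$. Then $\mathcal P_{k,D}=H^0(\Lambda^k\mathcal V(D))$. The matrix (2) and $\varphi_1,\dots,\varphi_j$ define a bundle map
$$\mathcal E:=(\Lambda^p\mathcal V\otimes\mathbb C^n)\oplus\mathcal O^j\longrightarrow\mathcal F:=\Lambda^{p+1}\mathcal V\otimes\mathbb C^n,$$
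and $Y_j(T)$ is surjective exactly when $H^0(\mathcal E(D))\to H^0(\mathcal F(D))$ is.

If $j<\kappa$, the bundle map is not surjective at $X_S$. Since $\mathcal F(D)$ is globally generated, $Y_j(T)$ is not surjective.

If $j\ge\kappa$, the bundle map is surjective everywhere by (a) and (b). We use two standard facts.

- For a surjection $\mathcal E\to\mathcal F$ of bundles of ranks $f+j$ and $f$, the Buchsbaum–Rim complex is an exact left resolution of the kernel [Eis95, Appendix A2.6]. Its terms are
$$\Lambda^{f+1+i}\mathcal E\otimes\operatorname{Sym}^i\mathcal F^*\otimes\Lambda^f\mathcal F^*,\qquad0\le i<j.$$
- By Bott's theorem, tensor powers of $\mathcal V$ have no higher cohomology [Wey03, Chapter 4].

Here $f=nN$, so $D\ge f+i$. Also $\mathcal F^*(1)\cong\Lambda^p\mathcal V\otimes\mathbb C^n$. After twisting by $\mathcal O(D)$, every term of the resolution is thus a direct summand of a sum of tensor powers of $\mathcal V$. So the twisted kernel has no $H^1$, and $Y_j(T)$ is surjective. This proves (9).

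Let $F(r)$ be the generic rank of (3) on sums of $r$ cubes. The generic rank of each block is nondecreasing in $r$, since a component can be set to zero. If $r<n$, the rank of $T^\flat$ rises from $r$ to $r+1$ when a component is added. If $r\ge n$ and $r+1$ satisfies (8), then by (9) the block with $j=nN-\rho(r+1-t)$ is surjective for $r+1$ components but not for $r$. So $F$ is strictly increasing.

To compute $r$, return $\operatorname{rank}T^\flat$ if it is less than $n$. Otherwise, find the least $j$ for which $Y_j(T)$ is surjective, and return $t+(nN-j)/\rho$. $\square$

**Theorem 3.3** (Decomposition)**.** *Under the assumptions of Theorem 3.2, including (8), the components can be recovered from $T$, up to order, in time $2^{O_p(n)}$.*

*Proof.* Compute $r$. If $r<n$, use the classical simultaneous diagonalization algorithm (see [KMW24, Section 1.1]). Otherwise keep the notation of the previous proof. Consider the following system in a real matrix $X=[\,I_q\mid Z\,]$ and a row vector $\eta\in\mathbb R^{nN}$:
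$$\eta\,M(T;X)=0,\qquad\eta\,\varphi_i(X)=0\quad(i<\kappa),\qquad\eta\,\varphi_\kappa(X)=1.$$
Generically, every $X_S$ has a representative of this form. By (a) and (b), the system has one solution for each $X_S$ and no others.

The sum of the squares of the equations has degree $O(p)$ in $O_p(n)$ variables. For a real polynomial of degree $d$ in $k$ variables, one can find a point in every connected component of the zero set using $d^{O(k)}$ operations [BPR06, Chapter 12]. So we can list all the $X_S$ in time $2^{O_p(n)}$.

For $J\subseteq[r]$, let $L_J$ be the orthogonal complement of $\{a^{(\ell)}:\ell\in J\}$. We now have an unlabeled list of the $L_S$ with $|S|=t$. Since any $n$ components are independent, for $|J|\le t$ we have
$$\dim(L_J+L_S)=\dim L_J+\min(q,|J\setminus S|).$$
The increase is 1 exactly when $|J\setminus S|=1$, and then $L_J+L_S=L_{J\cap S}$. Because $r>t$, every subset of $J$ of size $|J|-1$ arises in this way. So we can compute the spaces $L_J$ for $|J|=t-1,t-2,\dots,1$ in turn, and there are at most $2^r$ of them.

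The hyperplanes $L_{\{\ell\}}$ give the components up to scale. Their cubes are generically linearly independent, so (1) is a linear system that determines the cubes of the scale factors. Taking real cube roots completes the recovery. $\square$

## References

[BCCT08] J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.*, 17, 2008.

[BPR06] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

[BR13] A. Bernardi and K. Ranestad. On the cactus rank of cubic forms. *J. Symbolic Comput.*, 50, 2013.

[Buc26] J. Buczyński. Cactus barriers. arXiv:2602.11309, 2026.

[CM21] A. Cohen and G. Moshkovitz. Structure vs. randomness for bilinear maps. *STOC*, 2021.

[DM26] M. Doležálek and M. Michałek. Nonlinear methods for tensors: determinantal equations for secant varieties beyond cactus. arXiv:2602.12762, 2026.

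[Eis95] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[Fla62] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37, 1962.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65, 2002.

[Gał17] M. Gałązka. Vector bundles give equations of cactus varieties. *Linear Algebra Appl.*, 521, 2017.

[GKZ94] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

[KMW24] P. K. Kothari, A. Moitra, and A. S. Wein. Overcomplete tensor decomposition via Koszul–Young flattenings. arXiv:2411.14344, 2024.

[LM19] J. M. Landsberg and M. Michałek. Towards finding hay in a haystack: explicit tensors of border rank greater than $2.02m$ in $\mathbb C^m\otimes\mathbb C^m\otimes\mathbb C^m$. Preprint, 2019.

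[LO13] J. M. Landsberg and G. Ottaviani. Equations for secant varieties of Veronese and other varieties. *Ann. Mat. Pura Appl.*, 192, 2013.

[Lov26] B. Lovitz. Explicit tensors beyond the linear flattening barrier. arXiv:2610.08504, 2026.

[LW] Y. Luo and A. S. Wein. Symmetric extension of overcomplete tensor decomposition via Koszul–Young flattenings. Manuscript.

[MSS16] T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

[Wey03] J. Weyman. *Cohomology of Vector Bundles and Syzygies*. Cambridge University Press, 2003.
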